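# The Cost of Retraining From Scratch in the Online Relevant Set Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the worst-case number of decoding passes of the relevant set algorithm when regularization is left to stochastic gradient descent (SGD) and the weights are retrained from zero after every pass. On data with margin $\gamma$, either a quadratic regularizer or a warm start gives $O(\gamma^{-2})$ passes. With neither, and with a small learning rate, the answer for polynomially many sentences and unit costs is $\exp\big(\Theta(\sqrt{\gamma^{-1}\ln\gamma^{-1}})\big)$. The lower bound uses an exact 1-best decoder and polynomially many features, and it persists when every training step is run to convergence. The upper bound is independent of the dimension and of the size of the search space, and it extends to general costs and non-separable data.**

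***Index Terms*—Discriminative learning, relevant set, implicit regularization, gradient flow.**

## I. Introduction

This paper concerns the training of a decoder that maximizes a linear score $w\cdot F(z)$ over a very large set of candidate translations $z$. The relevant set algorithm of Tillmann and Zhang [1] alternates between two steps. It fits $w$ to the candidates seen so far, and it decodes the training data to obtain more candidates. The convergence theorem in [1] bounds the number of passes independently of the number of candidates. It assumes that each training step exactly minimizes an objective containing a regularizer $\lambda\|w\|^2$.

The implementation in [1] makes two further choices. It drops the regularizer, on the grounds that SGD with a small learning rate regularizes implicitly. It also restarts SGD from $w=0$ after every pass. We ask whether implicit regularization is enough for the outer loop: *is the number of passes still controlled by the margin, and at what rate?*

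On a fixed relevant set, early stopping has essentially the same loss and norm guarantees as a quadratic regularizer. One might therefore expect a polynomial rate. We show that a dimension-free bound does survive, but that its correct order is a stretched exponential.

Section II defines the model. Section III states the bounds. Section IV constructs a training set on which the algorithm is slow, and Section V discusses earlier work. The matching upper bound is proved in the Appendix.

## II. Relevant Set Model

Each sentence $S_i$, $i=1,\dots,N$, has a finite candidate set $V(S_i)$ with feature vectors $F(z)\in\mathbb R^M$. We fix one candidate $z_i$ of highest BLEU score as the truth, and call the others alternatives. For $z\in V(S_i)$ define the cost and the feature difference
$$\Delta(z)=\mathrm{Bl}(z_i)-\mathrm{Bl}(z)\in[0,1],\qquad y(z)=F(z_i)-F(z).$$
We assume $\|y(z)\|\le1$. The Costmargin loss of [1] is
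$$\psi(w,z)=\Delta(z)\,(1-w\cdot y(z))_+^2 .$$
Let $\mathrm{Err}(w)$ be the average cost of the $N$ decoder outputs under $w$.

Table I shows the algorithm. It uses the outer loop of [1, Table II] with the SGD rule of [1, Eq. 7] for $K=1$. All results hold for every choice of the sentence orders.

**TABLE I. Relevant set algorithm with retraining from scratch**

```
start with nonempty relevant sets V_1(S_i)
for each pass l = 1, 2, ...
    w <- 0
    for each of R epochs, and each sentence S_i in any order
        choose z in V_l(S_i) maximizing psi(w, z)
        w <- w - eta * gradient of psi(w, z)
    w_l <- w
    V_{l+1}(S_i) <- V_l(S_i) plus the decoder output under w_l
```

We call $T=\eta NR$ the training time. Let
$$Q_\ell(w)=\frac1N\sum_{i=1}^N\max_{z\in V_\ell(S_i)}\psi(w,z),$$
and define $Q$ in the same way from the full sets $V(S_i)$. These functions are convex, $Q_1\le Q_2\le\dots\le Q$, and $Q(0)\le1$. Their square roots are 1-Lipschitz, as are the square roots of the individual sentence losses. A decoder output under $w$ satisfies $w\cdot y\le0$, so
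$$\mathrm{Err}(w_\ell)\le Q_m(w_\ell)\qquad(m>\ell).\tag{1}$$

Throughout, $w^*$ is a comparison vector and $B\ge1$ satisfies
$$B^2\ge\|w^*\|^2+2TQ(w^*).$$
The data have *margin* $\gamma\le1$ if $Q(w^*)=0$ for some $w^*$ with $\|w^*\|\le1/\gamma$. In that case we take $B=1/\gamma$.

Let $W_\ell(t)$ be the gradient flow $\dot W_\ell\in-\partial Q_\ell(W_\ell)$ with $W_\ell(0)=0$. We use the following standard facts [2, Ch. III]. The flow exists, is unique and is Lipschitz. Its right derivative is minus the subgradient of least norm. The squared speed $\sigma_\ell=\|\dot W_\ell\|^2$ is nonincreasing, and $v_\ell=Q_\ell(W_\ell)$ satisfies $\dot v_\ell=-\sigma_\ell$ almost everywhere. By convexity, for every fixed $w$,
$$\tfrac12\tfrac{d}{dt}\|W_\ell-w\|^2\le Q_\ell(w)-v_\ell.\tag{2}$$

*Lemma 1:* If $\eta N\le1/4$, then $\|w_\ell-W_\ell(T)\|\le4B\sqrt{\eta N}$.

*Proof:* Put $H=\eta N$. Let $w^r$ be the iterate after $r$ epochs, and let $\varphi_r$ be the mean of the $N$ losses encountered in the next epoch. A step with loss $\psi$ has gradient norm at most $2\sqrt\psi$. The iterate therefore travels at most $2H\sqrt{\varphi_r}$ in this epoch, which gives
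$$\sqrt{Q_\ell(w^r)}\le(1+2H)\sqrt{\varphi_r}.\tag{3}$$
Expanding the square at each step and using convexity, we obtain for every $w$
$$\|w^{r+1}-w\|^2-\|w^r-w\|^2\le2HQ_\ell(w)-2H(1-2\eta)\varphi_r.\tag{4}$$
Taking $w=w^*$ yields $H\sum_r\varphi_r\le B^2$.

Write $W^r=W_\ell(rH)$. By (2),
$$\|W^{r+1}-w^r\|^2-\|W^r-w^r\|^2\le2H\big(Q_\ell(w^r)-Q_\ell(W^{r+1})\big).$$
Add (4) with $w=W^{r+1}$ and apply (3). This shows that $\|w^r-W^r\|^2$ grows by at most $14H^2\varphi_r$ per epoch, hence by at most $14HB^2$ in total. ■

## III. Number of Decoding Passes

We first record that undoing either implementation choice gives a polynomial bound. The arguments are the familiar ones for the perceptron [3] and for maximum margin retraining [4].

*Lemma 2:* Assume margin $\gamma$. In each of the following variants, at most $16/(\gamma^2\epsilon)$ passes have $\mathrm{Err}(w_\ell)>\epsilon$:

(a) $w_\ell$ minimizes $Q_\ell+\lambda\|w\|^2$, where $0<\lambda\le\gamma^2\epsilon/4$;

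(b) SGD in pass $\ell+1$ starts from $w_\ell$, with $\eta N\le1/4$ and $T\ge1$.

*Proof:* (a) The minimum values lie in $[0,\lambda/\gamma^2]$, and each increases over the last by at least $\lambda\|w_{\ell+1}-w_\ell\|^2$. Also $Q_{\ell+1}(w_{\ell+1})\le\epsilon/4$. By (1), $\mathrm{Err}(w_\ell)>\epsilon$ forces $\|w_{\ell+1}-w_\ell\|\ge\sqrt\epsilon/2$.

(b) By (4), the sum of $H\varphi_r$ over all epochs of all passes is at most $\gamma^{-2}$. Let $\Sigma$ be its part from the first $\lceil1/H\rceil$ epochs of pass $\ell+1$. These epochs move $w$ by at most $\sqrt{5\Sigma}$, and one of them has $\varphi_r\le\Sigma$. By (1) and (3), $\mathrm{Err}(w_\ell)\le(\sqrt5+3/2)^2\Sigma\le16\Sigma$. ■

The algorithm of Table I behaves very differently. Below, $c$ and $C$ denote positive absolute constants.

*Theorem 1:* For every sufficiently small $\gamma$ there is a training set with margin $\gamma$, with $N\le\gamma^{-6}$ and $M\le\gamma^{-10}$, with all alternatives of cost 1, and with initial relevant sets of size at most two, for which the following holds. If $\eta N\le\gamma^2/16$ and $T\ge\gamma^{-9}$, then
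$$\mathrm{Err}(w_\ell)\ge1-\frac1N\qquad\text{for all }\ \ell\le\exp\Big(c\sqrt{\gamma^{-1}\ln\gamma^{-1}}\Big).$$

*Theorem 2:* Consider any training set. Let $T\ge2$, $0<\rho\le1$ and $\eta N\le\rho^2/(64B^2)$. Then
$$\sqrt{\mathrm{Err}(w_\ell)}\le\frac{B}{\sqrt{2T}}+\rho$$
in all but at most $\exp\big(C\sqrt{B\ln(1+T)/\rho}\big)$ passes. If the data have margin $\gamma$ and all nonzero costs are at least $\Delta_0\in(0,1]$, the $T$ inside the logarithm may be replaced by $T_1=128N/(\Delta_0\gamma^4\rho^2)$.

With $\lambda=1/(2T)$, the quantity $B^2/(2T)$ can be taken to be the larger of $\lambda$ and $\min_w(Q+\lambda\|w\|^2)$. Thus implicit regularization does eventually reach the error guarantee of the regularized objective. Taking $\rho=1/2$ shows that the two theorems match.

*Corollary 1:* Consider training sets with margin $\gamma$, unit costs and $N\le\gamma^{-6}$, trained with $\eta N\le\gamma^2/256$ and $T\ge\gamma^{-9}$. As $\gamma\to0$, the worst-case number of passes until $\mathrm{Err}(w_\ell)\le1/2$ is
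$$\exp\Big(\Theta\big(\sqrt{\gamma^{-1}\ln\gamma^{-1}}\big)\Big).$$

## IV. A Slow Training Set

This section proves Theorem 1. We prescribe a path for each pass, and use its tangent planes as alternatives. The paths rotate, and every later path is slightly ahead of every earlier one in the direction of rotation. This lead keeps the old planes inactive, even though the paths slowly move apart. The end of each path carries a marker that makes the decoder return the planes needed for the next path.

### A. Paths

Set
$$A=100,\quad k=\Big\lfloor\frac1{500A\gamma}\Big\rfloor,\quad h=\Big\lfloor\frac{\sqrt{k\ln k}}{13A}\Big\rfloor,\quad n=25A^2h^2,\quad a=\frac{5\sqrt k}{h},$$
$$q=e^{-1/k},\quad\phi=\frac1{2h},\quad\nu=k^{-3},\quad\delta=k^{-4},\quad P=k^4.$$
All estimates in this section are for sufficiently large $k$. We have $k\le n\le(k\ln k)/6$, so $q^{-2n}\le k^{1/3}$. Moreover $a=\Theta(1/\sqrt{\ln k})$, $na^2=625A^2k$, and
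$$\sum_{r\ge1}q^r\le k,\qquad\sum_{r\ge1}q^{2r}\le\frac k2,\qquad\sum_{r=0}^{n-1}q^{2r}\ge0.4k.\tag{5}$$

Choose unit vectors $\theta_1,\dots,\theta_{2^h+2}\in\mathbb R^D$, where $D=4h/\delta^2$, whose pairwise inner products are at most $\delta$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

A path has three mutually orthogonal components.

*Common component.* Choose $c_1,\dots,c_n\in\mathbb R^n$ with $c_j\cdot c_s=a^2q^{|j-s|}$. This is possible because the matrix is the covariance of a stationary autoregressive sequence. Put $C_j=c_1+\dots+c_j$, with $C_0=0$.

*Rotating component.* For $1\le m\le2^h$, let $m_1\cdots m_h$ be the binary digits of $m-1$, most significant first. Let $m[r]$ be one plus the value of the prefix $m_1\cdots m_{r-1}$. Define the unit vector
$$Z_m=h^{-1/2}\big(\mathrm i^{\,m_r}\theta_{m[r]}\big)_{r=1}^h\in\mathbb C^{hD}.$$
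We regard this space as real, with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$, where the first argument is conjugated.

Suppose $m<\ell$. The positions before the first differing digit make a real contribution to $\langle Z_m,Z_\ell\rangle$. That digit contributes $\mathrm i/h$. Each later position contributes at most $\delta/h$ in modulus. Hence
$$\mathrm{Im}\langle Z_m,Z_\ell\rangle\ge0.9/h\qquad(m<\ell).\tag{6}$$

*Marker component.* In $\mathbb R^{2D}$ let $e_m=(\theta_m,0)$ for odd $m$, and $e_m=(0,\theta_m)$ for even $m$. Put $E_\ell=e_{\ell+1}-e_{\ell+2}$. Then $\|E_\ell\|^2=2$, and
$$e_{\ell+1}\cdot E_\ell=1,\qquad e_{\ell+2}\cdot E_\ell=-1,\qquad|e_m\cdot E_\ell|\le\delta\ \text{ for all other }m.\tag{7}$$

With $\tau_j=1+Aj/n$, the vertices of path $m$ are
$$X_m^j=(C_j,\xi_m^j),\qquad\xi_m^j=(e^{\mathrm ij\phi}Z_m,\ \tau_jE_m),\qquad j=0,\dots,n.$$
Write $d_m^j=X_m^j-X_m^{j-1}=(c_j,\chi_m^j)$. We have $\|\xi_m^j\|\le2A$. The norms $\|\chi_m^j\|\le1/h$ and $\kappa=\|d_m^j\|\in[a,\sqrt2a]$ do not depend on $m$ or $j$.

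Define slopes, heights and tangent planes by
$$p_j=\frac{10\,q^{2(j-n)}}{a^2k},\qquad f_j=\kappa^2\sum_{r=j+1}^np_r,\qquad g_m^j(x)=f_j-p_j\,d_m^j\cdot(x-X_m^j).$$
Extend $X_m^s$, $\tau_s$ and $f_s$ to real $s\in[0,n]$ by linear interpolation. Then $g_m^j(X_m^s)=f_s$ for $s\in[j-1,j]$.

*Lemma 3:* If $m\le\ell$, then $g_m^j(X_\ell^s)\le f_s$ for all $1\le j\le n$ and $s\in[0,n]$.

*Proof:* It suffices to treat integer $s$. Put $G_s=(f_s-g_m^j(X_\ell^s))/p_j$.

For $s\in\{j-1,j\}$ we have $G_s=\chi_m^j\cdot(\xi_\ell^s-\xi_m^s)$, which vanishes if $m=\ell$. If $m<\ell$, write $\langle Z_m,Z_\ell\rangle=\alpha+\mathrm i\alpha'$. By (6), the rotating component contributes
$$\alpha'\sin\phi\pm(1-\alpha)(1-\cos\phi)\ \ge\ \frac{0.9}h\cdot\frac{0.95}{2h}-\frac1{4h^2}\ >\ \frac{0.17}{h^2}.$$
The marker component contributes at least $-4A(A+1)/n>-0.17/h^2$. Thus $G_{j-1}\ge0$ and $G_j\ge0$.

In general,
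$$G_s-G_{s-1}=d_m^j\cdot d_\ell^s-q^{2(s-j)}\kappa^2 .$$
For $s<j$ this is nonpositive, so $G_s\ge G_{j-1}$ whenever $s\le j-1$.

For $s>j$, put $K=\min(s-j,k)$. Summing the increments gives
$$G_s-G_j=a^2\sum_{r=1}^{s-j}(q^r-q^{2r})+\chi_m^j\cdot(\xi_\ell^s-\xi_\ell^j)-\|\chi_m^j\|^2\sum_{r=1}^{s-j}q^{2r}.$$
Since $q^r-q^{2r}\ge r/(6k)$ for $r\le k$, the first term is at least $a^2K^2/(12k)\ge2K/h^2$. Since $\|\xi_\ell^s-\xi_\ell^j\|\le\min((s-j)/h,4A)\le K/h$, the second is at least $-K/h^2$. By (5), so is the third. ■

### B. Sentences

The value $g_m^j(0)$ does not depend on $m$, because
$$\frac{g_m^j(0)}{p_j}=\kappa^2\sum_{r=1}^{n-j}q^{2r}+a^2\sum_{r=0}^{j-1}q^r+(1-\cos\phi)+\frac{2A\tau_j}n.$$
By (5), this expression lies between $0.4a^2k$ and $3a^2k$. Put $b_j=g_m^j(0)-1-\nu$ and $b=\max_jb_j$. Then $2\le b_jq^{2(n-j)}\le30$, and so
$$2\le b_j\le30k^{1/3},\qquad\frac1{3a^2k}\le\frac{p_j}{b_j}\le\frac5{a^2k},\qquad p_1\kappa b=o(1).\tag{8}$$

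A weight vector has the form $w=(u,x)$, where $u\in\mathbb R$ and $x$ lies in the space of the paths. Every truth has feature vector $0$, and we specify each alternative by its vector $y$. All alternatives have cost 1.

There is one *driving sentence*, whose only alternative is $y=(-1,0)$. For each $j\in\{1,\dots,n\}$ and each sign there are $P$ identical sentences of *type* $(j,\pm)$, with alternatives
$$y_m^{j\pm}=\Big(\frac1{b_j},\ \frac{p_j}{b_j}d_m^j\mp\frac12e_m\Big),\qquad m=1,\dots,2^h.$$
These vectors have norm at most 1 by (8), and they satisfy
$$1-w\cdot y_m^{j\pm}=\frac{g_m^j(x)-1-u-\nu}{b_j}\pm\frac12e_m\cdot x.\tag{9}$$
We have $N=1+2nP\le k^6$ and $M=1+n+2hD+2D\le k^{10}$.

To check the margin, let $w^*$ have $u=-1$, common component $12C_n$, and zero elsewhere. By (5),
$$0.4a^2k\le c_j\cdot C_n\le a^2(2k+1).$$
Hence $w^*\cdot y_m^{j\pm}\ge-0.5+1.6>1$, while the driving alternative gives exactly 1. Also $\|w^*\|^2\le1+144na^2(2k+1)\le(500Ak)^2\le\gamma^{-2}$.

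We say that the relevant sets are in *state* $\ell$ if they consist of the driving alternative, the alternatives $m\le\ell$ for each type $(j,+)$, and the alternatives $m\le\ell+1$ for each type $(j,-)$. Truths have zero loss and can be ignored. The algorithm starts in state 1.

### C. Training and Decoding

*Lemma 4:* Suppose that pass $\ell\le2^h-2$ starts in state $\ell$, and that $T\ge k^9$. Then for some $s\in[n-1,n]$,
$$\|W_\ell(T)-(f_s-1,X_\ell^s)\|\le5.$$

*Proof:* We compare the flow with explicit curves. Suppose that a Lipschitz curve $\tilde w(t)$ satisfies, for almost every $t$ and all $w$,
$$Q_\ell(w)\ge Q_\ell(\tilde w)-(\dot{\tilde w}+r)\cdot(w-\tilde w)-\varepsilon.\tag{10}$$
Take $w=W_\ell$ and add the subgradient inequality at $W_\ell$. This gives
$$\tfrac12\tfrac d{dt}\|W_\ell-\tilde w\|^2\le\varepsilon+\|r\|\,\|W_\ell-\tilde w\|.\tag{11}$$

*First phase: reaching the start of the path.* Let $\tilde w=(u(t),0)$, where $u(0)=0$ and
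$$\dot u=\Gamma(u)-\frac{2(1+u)}N,\qquad\Gamma(u)=\frac{4P}N\sum_j\frac{(1-u/b_j)_+}{b_j}.$$
For $0\le u\le b-1$ we have $\Gamma\ge4P/(Nb^2)$. Since $P\ge b^3$, it follows that $\dot u\ge\Gamma/2$. Thus $u$ reaches $b-1$ at a time $t_1\le2nb^3$.

At $x=0$, all relevant alternatives of a sentence have the same loss. We may therefore form a subgradient using $m=\ell$ for both signs, and then the terms in $e_\ell$ cancel. This proves (10) with $\varepsilon=0$ and $\|r\|\le p_1\kappa\Gamma\le2p_1\kappa\dot u$. By (8) and (11),
$$\|W_\ell(t_1)-(b-1,0)\|\le2p_1\kappa b\le1.$$

Lemma 3 gives $\max_jg_\ell^j(X_\ell^0)=f_0$. Since $\|X_\ell^0\|=\sqrt3$ and the planes have slope $o(1)$, we get $|b-f_0|\le1+o(1)$. Hence $W_\ell(t_1)$ is within distance 4 of $(f_0-1,X_\ell^0)$.

*Second phase: following the path.* Let $\tilde w=(\tilde u,\tilde x)=(f_s-1,X_\ell^s)$. Here $s(t_1)=0$, and for $s\in[j-1,j)$ we set
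$$\dot s=\mu p_j,\qquad\mu=\frac{2f_s}{N(1+p_j^2\kappa^2)}.$$
Since $f_s$ vanishes linearly at $s=n$, this defines $s(t)<n$ for all $t\ge t_1$. The velocity is
$$\dot{\tilde w}=\big(\mu-2f_s/N,\ \mu p_jd_\ell^j\big).$$

We claim that only the driving sentence has positive loss at $\tilde w$. For $m\le\ell$, Lemma 3 and (7) bound the expression (9) by $-\nu/b+(A+1)\delta/2\le0$.

The remaining relevant alternatives have $m=\ell+1$ and type $(j,-)$. Their marker term is $-\tau_s/2\le-1/2$. The planes $g_{\ell+1}^j$ and $g_\ell^j$ agree at $0$ and have the same common component, so
$$\frac{g_{\ell+1}^j(\tilde x)-g_\ell^j(\tilde x)}{b_j}\le\frac{p_j}{b_j}\cdot\frac{4A}h=o(1).$$
By Lemma 3, (9) is again negative. This proves the claim, and $Q_\ell(\tilde w)=f_s^2/N$.

Now take any $w=(u,x)$. With $j$ the index of the current segment, put
$$\zeta=g_\ell^j(x)-1-u-\nu=-p_jd_\ell^j\cdot(x-\tilde x)-(u-\tilde u)-\nu .$$
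For $m=\ell$, one of the two signs in (9) gives at least $\zeta/b_j$. Therefore
$$Q_\ell(w)\ge\frac{(1+u)_+^2}N+\frac{P\zeta_+^2}{Nb^2}\ge\frac{f_s^2}N+\frac{2f_s}N(u-\tilde u)+\mu\zeta-\frac{Nb^2\mu^2}{4P}.$$
This is (10) with $r=0$ and $\varepsilon\le\mu\,(\nu+b^2f_0/(2P))=O(\mu k^{-3})$.

We have $\int\mu\,dt\le\sum_j1/p_j=O(k^2)$, so $\int\varepsilon\,dt=o(1)$. By (11), the distance between the two curves stays below 5 for all $t\ge t_1$.

Finally, while $s\le n-1$ we have $f_s\ge10/k$ and $p_j=\Omega(1/k)$. Thus $s$ reaches $n-1$ by time $t_1+O(nNk^2)\le k^9$. ■

*Proof of Theorem 1:* Suppose that pass $\ell\le2^h-2$ starts in state $\ell$. By Lemmas 1 and 4, $w_\ell$ is within distance 6 of a point $(f_s-1,X_\ell^s)$ with $s\ge n-1$. At this point $|f_s-1|\le1$, $\tau_s\ge A$, and $|d_m^j\cdot X_\ell^s|\le3a^2k$.

By (8), the score $-w_\ell\cdot y_m^{j\pm}$ differs from $\pm\frac12\tau_s\,e_m\cdot E_\ell$ by at most $\frac12+15+6<22$. By (7), alternative $\ell+1$ of type $(j,+)$ and alternative $\ell+2$ of type $(j,-)$ score at least 28. Every other alternative of these sentences scores at most 23, and the truth scores 0.

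Thus $N-1$ sentences are decoded with cost 1, and the next pass starts in state $\ell+1$. By induction this continues for $2^h-2$ passes, where $h=\Theta(\sqrt{\gamma^{-1}\ln\gamma^{-1}})$. ■

Because all costs are equal, the loss-augmented selection rule of [1, Eq. 6] returns the same alternatives. Theorem 1 therefore holds for that rule as well.

## V. Comparison and Future Work

The convergence theorem of [1] and the analyses of cutting plane training in [5], [6] give polynomial bounds. They rely on an explicit strongly convex regularizer. The lower bounds of [7] concern the regularized method and are also polynomial. To our knowledge, neither a superpolynomial lower bound nor a dimension-free rate was known for unregularized retraining from scratch.

The closest work on implicit regularization concerns a single training run. Paik et al. [8] derive guarantees for early stopping that are comparable to those of ridge regularization, using a discrete form of (2). Suggala et al. [9] show that gradient flow need not reach the nearest minimizer. Dauber et al. [10] rule out broad classes of regularizers as descriptions of SGD. Corollary 1 measures the cost of this discrepancy when training is repeated on growing constraint sets. The cost is superpolynomial, although every flow stays within norm $2/\gamma$.

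Several ingredients have earlier sources. Building a convex function from prescribed tangent planes is standard convex interpolation [11]. Baillon [12] used successive rotations to construct a badly behaved convex gradient flow. The tree vectors in (6) and our use of Hilbert's inequality correspond to the two sides of the logarithmic bound for triangular truncation [13]. The discretization in Lemma 5 follows the style of error estimates for the implicit Euler method [14].

The results are asymptotic worst-case statements. The construction is artificial, has large constants and uses real-valued features, so it does not conflict with the good empirical behavior reported in [1]. We have not treated binary features or large learning rates. The logistic loss, for which gradient descent slowly approaches the maximum margin direction [15], is also left open.

## Appendix

We prove Theorem 2 by showing that the flows of an increasing sequence of convex functions fall into few clusters. The notation of Section IV is no longer in force.

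Integrating (2) with $w=w^*$ gives, for $t\le T$,
$$\|W_\ell(t)\|\le2B,\qquad\int_0^Tv_\ell\,dt\le\frac{B^2}2,\qquad v_\ell(T)\le\frac{B^2}{2T}.\tag{12}$$
Integration by parts then gives
$$\int_0^T(1+t)\sigma_\ell\,dt\le v_\ell(0)+\int_0^Tv_\ell\,dt\le\tfrac32B^2.\tag{13}$$

Put $J=\ln(1+T)\ge1$. For an integer $n\ge J$, define
$$t_j=e^{jJ/n}-1,\qquad I_j=[t_{j-1},t_j],\qquad r_n=6BJ/n.$$
Then $|I_j|\le2(J/n)(1+t_{j-1})$. For curves $x,y$ starting at $0$, write $x^j=x(t_j)$ and $\omega_j=2-j/n$, and let
$$\|x\|_n^2=\|x^n\|^2+\frac1n\sum_{j=1}^{n-1}\|x^j\|^2+\sum_{j=1}^n\|x^j-x^{j-1}\|^2,$$
$$\beta(x,y)=\sum_{j=1}^n\omega_j\,(x^j-x^{j-1})\cdot y^j.$$

Summation by parts shows that $\beta(x,x)\ge\frac12\|x\|_n^2$. Also, $\beta(x,y)$ is the inner product of $(\omega_j(x^j-x^{j-1}))_j$, which has norm at most $2\|x\|_n$, with $(y^j)_j$, which has norm at most $\sqrt n\|y\|_n$. By (12), (13) and the Cauchy–Schwarz inequality, $\|W_\ell\|_n\le4B$.

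*Lemma 5:* Let $\Lambda_\ell=\sum_j\omega_j|I_j|v_\ell(t_j)$, which lies in $[0,B^2]$. For $\ell<m$,
$$\Lambda_m-\Lambda_\ell+\beta(W_\ell,W_m-W_\ell)\ge-r_n^2,\tag{14}$$
$$\|W_m-W_\ell\|_{2n}\le2\|W_m-W_\ell\|_n+4r_n.\tag{15}$$

*Proof:* Put $D_j=|I_j|^2(\sigma_\ell(t_{j-1})-\sigma_\ell(t_j))$. Use summation by parts, the monotonicity of $\sigma_\ell$, the bound $\sigma_\ell(0)\le4$, and (13). This gives
$$\sum_jD_j\le\frac{4J^2}{n^2}\Big(\sigma_\ell(0)+2\int_0^T(1+t)\sigma_\ell\,dt\Big)\le r_n^2.$$

For $m\ge\ell$ and $t\in I_j$, the inequality $Q_m\ge Q_\ell$ and convexity give
$$v_m(t_j)\ge v_\ell(t)-\dot W_\ell(t)\cdot(W_m^j-W_\ell(t)).\tag{16}$$
We also have
$$v_\ell(t)-v_\ell(t_j)\ge(t_j-t)\sigma_\ell(t_j),\qquad\dot W_\ell(t)\cdot(W_\ell^j-W_\ell(t))\le(t_j-t)\sigma_\ell(t_{j-1}).$$
Consequently
$$v_m(t_j)-v_\ell(t_j)+\dot W_\ell(t)\cdot(W_m^j-W_\ell^j)\ge-(t_j-t)D_j/|I_j|^2.$$
Integrate over $I_j$, multiply by $\omega_j\le2$, and sum over $j$. The result is (14).

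For (15), take $m=\ell$ in (16) and integrate over $I_j$. This gives $\|W_\ell^j-W_\ell^{j-1}\|^2\ge|I_j|^2\sigma_\ell(t_j)$. Let $e$ be the difference between $W_\ell$ and its piecewise linear interpolant on the grid. Then
$$\sup_{I_j}\|e\|^2\le|I_j|\int_{I_j}\|\dot e\|^2=|I_j|\int_{I_j}\sigma_\ell-\|W_\ell^j-W_\ell^{j-1}\|^2\le D_j.$$
The grid for $2n$ adds one point to each $I_j$, and $e$ vanishes at the old points. Hence $\|e\|_{2n}^2\le3r_n^2$, and the same holds for $W_m$.

If a curve $x$ is linear on every $I_j$, refinement does not increase its sum of squared increments. Each new value also has norm at most $\max(\|x^{j-1}\|,\|x^j\|)$. Thus $\|x\|_{2n}\le2\|x\|_n$. The triangle inequality now gives (15). ■

*Lemma 6:* A set of passes whose flows have $\|\cdot\|_n$-diameter at most $40r_n$ can be partitioned into $\exp(O(\sqrt n))$ sets of diameter at most $8r_n$.

*Proof:* It suffices to bound the size of a subset whose pairwise distances exceed $4r_n$. Fix a pass $o$ in the set and put $x_\ell=W_\ell-W_o$. Define
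$$U_\ell=2\Lambda_\ell+2\beta(W_o,x_\ell)+\beta(x_\ell,x_\ell),\qquad\Omega_{\ell m}=\beta(x_\ell,x_m)-\beta(x_m,x_\ell).$$
By bilinearity, (14) is equivalent to
$$\beta(x_m-x_\ell,x_m-x_\ell)\le2r_n^2+U_m-U_\ell+\Omega_{\ell m}.$$
For two passes of the separated subset, the left side exceeds $8r_n^2$.

We have $|U_\ell|=O(\sqrt nB^2)$ and $r_n\ge B/n$. We can therefore split the subset into $O(n^{5/2})$ groups, in each of which $U_\ell$ varies by at most $r_n^2$. Within a group, $\Omega_{\ell m}\ge5r_n^2$ whenever $\ell<m$.

Renumber one group as $1,\dots,p$, preserving its order. Hilbert's inequality [16, Thm. 294], applied coordinatewise, states that for any vectors $a_\ell,b_m$,
$$\Big|\sum_{\ell\ne m}\frac{a_\ell\cdot b_m}{m-\ell}\Big|\le\pi\Big(\sum_\ell\|a_\ell\|^2\Big)^{1/2}\Big(\sum_m\|b_m\|^2\Big)^{1/2}.$$
Together with the inner product representation of $\beta$, this yields
$$5r_n^2\,p(\ln p-1)\le\sum_{\ell<m}\frac{\Omega_{\ell m}}{m-\ell}=\sum_{\ell\ne m}\frac{\beta(x_\ell,x_m)}{m-\ell}\le2\pi\sqrt n\,p\,(40r_n)^2.$$
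Hence $\ln p=O(\sqrt n)$. ■

*Proof of Theorem 2:* For $n=\lceil J\rceil$, the set of all flows has diameter at most $8B\le40r_n$. Apply Lemma 6. By (15), each resulting class has $\|\cdot\|_{2n}$-diameter at most $20r_n=40r_{2n}$. We may therefore double $n$ and repeat.

Stop when $40r_n\le\rho/4$, which happens at some $n=O(BJ/\rho)$. The exponents in Lemma 6 form a geometric series, so there are $\exp(O(\sqrt{BJ/\rho}))$ final classes. Within each class, $\|W_\ell(T)-W_m(T)\|\le\rho/4$.

Suppose that $\ell<m$ and $\|W_\ell(T)-W_m(T)\|\le\rho/2$. Lemma 1 gives $\|w_\ell-W_\ell(T)\|\le\rho/2$. By (1) and (12),
$$\sqrt{\mathrm{Err}(w_\ell)}\le\sqrt{Q_m(w_\ell)}\le\sqrt{v_m(T)}+\rho\le\frac B{\sqrt{2T}}+\rho.$$
Thus only the last pass of a class can violate the bound. This proves the first claim.

For the second claim, assume $T>T_1$. By (12) at time $T_1$, every relevant alternative of positive cost satisfies
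$$1-W_\ell(T_1)\cdot y\le\sqrt{\frac N{2\Delta_0\gamma^2T_1}}=\frac{\gamma\rho}{16}.$$
Hence $W_\ell(T_1)+(\gamma\rho/16)w^*$ is a zero of $Q_\ell$, at distance at most $\rho/16$ from $W_\ell(T_1)$. By (2), the distance from the flow to this point never increases. It follows that $\|W_\ell(T)-W_\ell(T_1)\|\le\rho/8$. The classes constructed for time $T_1$ therefore have diameter at most $\rho/2$ at time $T$, and the preceding argument applies. ■
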